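\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.9cm]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Th]{Remark}

\newcommand{\BP}{\mathbb P}
\newcommand{\BE}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\allowdisplaybreaks
\title{Always-Valid Family-wise Error Rate Control with E-processes:
Optimality, Hardness and an Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
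There are two standard ways to run a graphical multiple test on e-processes. One applies weighted Bonferroni tests to their running maxima. The other, due to Hartog and Lei, applies closed testing to weighted averages of their current values. Neither dominates the other. We determine how far they can be improved, and study the computational cost, for arbitrarily dependent e-processes in a common filtration with open-ended monitoring. If the graph loses no weight, all improvements of either procedure that control the always-valid family-wise error rate (FWER) are dominated by a single one, the closed test that remembers every intersection it has rejected. This optimum is intractable: unless $\mathrm P=\mathrm{NP}$, no polynomial-time level-$\alpha$ improvement of Holm's procedure makes all the rejections that the optimum makes at level $\alpha/C$, for any constant $C$. Our main result is that an arbitrarily small fraction of the level removes this barrier. For every graph and every fixed $\varepsilon\in(0,1)$, we construct a procedure with always-valid FWER at most $\alpha$ that, on every data path, makes all the rejections of the closed test with memory at level $(1-\varepsilon)\alpha$. It runs in polynomial time for the Holm and weighted Holm graphs, and in quasi-polynomial time for arbitrary graphs. We also give a simple linear programming procedure that dominates both standard procedures at the same level on every graph.
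\end{abstract}

\section{Introduction and Preliminaries}

\subsection{Always-valid family-wise error rate}\label{sec:model}

A clinical trial with several endpoints, or an online experiment with several metrics, is often inspected many times while data accumulate. The analyst wants to declare each discovery as soon as it is justified, and to keep the probability of ever declaring a false one below $\alpha\in(0,1)$.

Let $H_1,\dots,H_n$ be the hypotheses, with $n\ge2$, and let $\cH_0\subset[n]=\{1,\dots,n\}$ index the true ones. The evidence against $H_j$ is a nonnegative process $(e_{jt})_{t=0,1,\dots}$ with $e_{j0}=1$. All $n$ processes are adapted to one filtration $(\mathcal F_t)$, with $\mathcal F_0$ trivial. For $j\in\cH_0$ the process is an \emph{e-process}: $\BE[e_{j\tau}]\le1$ for every bounded $(\mathcal F_t)$-stopping time $\tau$. These are the global e-processes of \citet{wang2025anytime}. We assume nothing about their dependence, and nothing about the non-null processes.

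A \emph{procedure} $\cR$ maps each finite history $(e_{js})_{j\in[n],s\le t}$ measurably to a rejection set $\cR_t\subset[n]$. It is \emph{valid at level $\alpha$} if
\begin{equation}\label{eq:valid}
\BP(\cR_t\cap\cH_0\ne\emptyset\text{ for some }t)\le\alpha
\end{equation}
for every $\cH_0$ and every collection of processes as above. We write $\cR\subset\cR'$, and say that $\cR'$ \emph{contains} $\cR$, if $\cR_t\subset\cR'_t$ on every history. A valid procedure is \emph{admissible} if no other valid procedure contains it. In statements about running time, all inputs are rational.

We use two standard facts. Every e-process is bounded above by a nonnegative supermartingale that starts at $1$, its Snell envelope \citep{ramdas2020}. A nonnegative supermartingale $Y$ satisfies Ville's inequality, $\BP(\sup_tY_t\ge b)\le\BE[Y_0]/b$ \citep{ville1939}.

\subsection{Closed testing with graphical weights}

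A closed test \citep{marcus1976} rejects $H_i$ once it has rejected $H_I=\bigcap_{j\in I}H_j$ for all $I\ni i$. In the graphical approach of \citet{bretz2009}, the test of $H_I$ uses weights determined by a \emph{graph}. This consists of a probability vector $a$ on $[n]$ and a nonnegative matrix $Q=(q_{jk})$ with row sums at most one. We allow cycles and loops.

Following \citet{hartog2025}, we describe the weights by a random walk. The walk starts from $a$ and moves according to $Q$, and the mass missing from a row goes to an extra absorbing vertex $\partial$. Then
\[
w_j(I)=\BP(\text{the walk visits $I$, and first does so at $j$}).
\]
The weights are monotone:
\begin{equation}\label{eq:mono}
w_j(I)\le w_j(J)\qquad\text{whenever } j\in J\subset I.
\end{equation}

We call the graph \emph{exhaustive} if $\sum_jw_j(I)=1$ for every nonempty $I\subset[n]$. This holds when $Q$ is stochastic and irreducible. Examples are the graph of Holm's procedure \citep{holm1979}, where $q_{jk}=a_k=1/n$; the weighted Holm graph, where $q_{jk}=a_k>0$; and the cyclic Fallback graph. A directed acyclic graph (DAG) in which the walk can reach every vertex becomes exhaustive if the missing mass is sent back to $a$. Doing so lowers no weight.

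\subsection{Two ways to use e-processes}

Write $e_{It}=\sum_{j\in I}w_j(I)e_{jt}$. The \emph{p-graphical} procedure applies the graphical approach to the always-valid p-values $1/\max_{s\le t}e_{js}$ \citep{johari2022}. Its rejection set is
\[
\cR^{p}_t(\alpha)=\Big\{i:\ \min_{I\ni i}\ \max_{s\le t}\ \max_{j\in I}\ w_j(I)e_{js}\ge1/\alpha\Big\}.
\]
The \emph{e-graphical} procedure of \citet{hartog2025} extends the e-Holm procedure of \citet{vovk2021}. With its rejections accumulated over time, it is
\[
\cR^{e}_t(\alpha)=\Big\{i:\ \max_{s\le t}\ \min_{I\ni i}\ e_{Is}\ge1/\alpha\Big\}.
\]

Both are valid. The first can use peaks reached at different times, and the second can pool evidence across hypotheses. Hartog and Lei find in their factorial simulations that either can be the first to reject. To obtain both advantages they average the running maxima, and they prove approximate FWER control for small $\alpha$ under independence. Such averaging is not valid at level $\alpha$ in general, and restoring validity with adjusters costs power \citep{tavyrikov2025}. This leaves two questions. What is the most that a valid improvement of these procedures can reject? How much of that can be computed?

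\subsection{Our contribution: closed testing with memory}

Our benchmark is the \emph{closed test with memory},
\begin{equation}\label{eq:star}
\cR^{*}_t(\alpha)=\Big\{i:\ \min_{I\ni i}\ \max_{s\le t}\ e_{Is}\ge1/\alpha\Big\}.
\end{equation}
It differs from $\cR^e$ only in the order of the minimum and the maximum. We prove four results about it.

First, on every exhaustive graph, any valid procedure that contains $\cR^p(\alpha)$ or $\cR^e(\alpha)$ is contained in $\cR^*(\alpha)$ (Theorem~\ref{th:optimal}). Thus the two procedures have exactly one admissible improvement, and it is the same for both.

Second, on every graph, a polynomial-time step-down procedure contains $\cR^p(\alpha)\cup\cR^e(\alpha)$ and is valid at level $\alpha$ (Theorem~\ref{th:stepdown}). The analyst therefore need not choose between the two.

Third, unless $\mathrm P=\mathrm{NP}$, no polynomial-time improvement comes within a constant factor of the optimum. Already for the Holm graph, a valid polynomial-time procedure that contains $\cR^p(\alpha)$ or $\cR^e(\alpha)$ cannot contain $\cR^*(\alpha/C)$ for any constant $C$ (Corollary~\ref{cor:hard}).

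Fourth, and this is the main result, the barrier disappears if we give up an arbitrarily small fraction of the level. For every graph and every $\varepsilon\in(0,1)$ we construct a procedure that is valid at level $\alpha$ and contains $\cR^*((1-\varepsilon)\alpha)$ (Theorem~\ref{th:main}). For fixed $\varepsilon$, its running time is polynomial for the Holm and weighted Holm graphs and quasi-polynomial for all graphs. The third and fourth results are compatible because the new procedure does not approximate the statistic in \eqref{eq:star} on every input. It can err by rejecting too much, and we use martingale inequalities to show that such errors rarely affect a true null.

The procedure \eqref{eq:star} is a closed test with always-valid local tests, and we claim no novelty for its definition or validity; see \citet{preusse2025} and \citet[Section 7.2]{tavyrikov2026}. The idea of improving a Bonferroni test by monitoring a sum of martingales goes back to \citet{posch2008}. \citet{brannath2026} relate such conditional error methods to e-values.

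The closest optimality results concern a single vector of e-values. Weighted averages, possibly including the constant $1$, are the only admissible merging functions \citep{wang2025merging}, and closures of weighted averages form complete classes \citep{sun2026,local2026}. \citet{deheide2026} treats e-processes merged through their current values, and leaves history-dependent mergers and scalable computation open. The algorithms of \citet{vovk2021} and \citet{hartog2025} likewise treat one time point. \citet{tavyrikov2026} combine running maxima through Simes' test, and show that this requires a correction of order $\log\log n$. We know of no earlier optimality, hardness or approximation theorem for \eqref{eq:star}. Tools borrowed from other fields are credited where they are used. All proofs are in Appendix~\ref{app:proofs}.

\section{Theory of closed testing with memory}\label{sec:theory}

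\subsection{Witnesses and the value of memory}

Call $I$ a \emph{witness} for $i$, at time $t$ and level $\alpha$, if $i\in I$ and $e_{Is}<1/\alpha$ for all $s\le t$. The procedure $\cR^*$ retains $H_i$ exactly when $i$ has a witness.

\begin{Prop}\label{prop:basic}
For every graph, $\cR^*(\alpha)$ is valid at level $\alpha$, and
\[
\cR^p(\alpha)\cup\cR^e(\alpha)\subset\cR^*(\alpha)\subset\cR^p(n\alpha).
\]
For the Holm graph with $n$ even, there is a history with two looks on which $\cR^*(\alpha)$ rejects every hypothesis, while $\cR^p(\alpha')$ and $\cR^e(\alpha')$ reject none for any $\alpha'<\min\{1,(n+2)\alpha/4\}$.
\end{Prop}

On a given history, then, memory can be worth a factor of order $n$ in the level. This is the order of the entire multiplicity correction.

\subsection{The unique admissible improvement}

A general procedure may use running maxima, change its weights over time, or depend on the history in any other way. If it is to improve on the standard procedures, none of this freedom takes it beyond $\cR^*$.

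\begin{Th}\label{th:optimal}
Let the graph be exhaustive, and let $\cR$ be valid at level $\alpha$. If $\cR$ contains $\cR^p(\alpha)$ or $\cR^e(\alpha)$, then $\cR\subset\cR^*(\alpha)$. Consequently $\cR^*(\alpha)$ is admissible, and it is the only admissible procedure that contains either of them.
\end{Th}

To prove this, we suppose that $\cR$ rejects $H_i$ on a history where $i$ has a witness $I$. We construct a model with $\cH_0=I$ in which the standard procedures already make a false rejection with probability $\alpha$. The given history occurs with positive probability outside that event.

\begin{Remark}
The construction uses one further look, so it matters that \eqref{eq:valid} has no fixed horizon. If all entries of the history are positive, the null processes in the construction are martingales. Exhaustiveness cannot be dropped. For $n=3$, Bonferroni's procedure (the graph with no edges) is contained in the closed tests with memory of both the Holm graph and the cyclic Fallback graph, and these are different admissible procedures.
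\end{Remark}

\section{A polynomial-time improvement for general graphs}\label{sec:lp}

\subsection{Revisiting the graphical weights}\label{sec:revisit}

Choosing a set $I$ amounts to choosing where the walk stops. We recall the linear program for this stopping problem. It is classical \citep{bertsekas1991,altman1999}, and is also used for assortment optimization under the Markov chain choice model, whose choice probabilities are the weights $w_j(I)$ \citep{blanchet2016,feldman2017}.

Fix $i$. If $i$ cannot be reached from a vertex, then it cannot be reached from any successor of that vertex. Deleting all such vertices from a set $I\ni i$ therefore leaves the remaining weights unchanged. When we minimize nonnegative costs over $I\ni i$, we may thus merge these vertices into $\partial$, give $\partial$ cost zero, and regard $\partial$ as a member of $I$. Let $\cV$ be the resulting vertex set, including $\partial$. On $\cV$ the matrix $Q$ is stochastic, and the walk hits $\{i,\partial\}$ almost surely from every vertex.

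A \emph{restriction} is a pair $(B,F)$ of disjoint subsets of $\cV$ with $\{i,\partial\}\subset B$. A set $I$ is \emph{compatible} with it if $B\subset I\subset\cV\setminus F$. Let $\cP(B,F)$ be the set of nonnegative vectors $(y,z)$ with
\begin{equation}\label{eq:balance}
y_j+z_j=a_j+\sum_kz_kq_{kj}\quad(j\in\cV),\qquad z=0\text{ on }B,\qquad y=0\text{ on }F.
\end{equation}
Here $y_j$ represents the probability of stopping at $j$, and $z_j$ the expected number of departures from $j$.

\begin{Lemma}\label{lem:lp}
The set $\cP(B,F)$ is a polytope, and for each compatible $I$ it contains a point with $y=w(I)$. For each $c\in[0,\infty)^{\cV}$ there is a unique vector $h$ with
\begin{equation}\label{eq:bellman}
h=c\text{ on }B,\qquad h=Qh\text{ on }F,\qquad h=\min(c,Qh)\text{ elsewhere}.
\end{equation}
It can be computed in polynomial time, its entries are at least $\min_jc_j$, and
\[
\min_{(y,z)\in\cP(B,F)}\ip yc=\min_{I\text{ compatible}}\ip{w(I)}c=\ip ah.
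\]
\end{Lemma}

\subsection{A time-averaged step-down procedure}

A witness stays below $1/\alpha$ at every time, and hence under every average over time. The averaging weights may therefore be chosen after seeing the data. For $i\in A\subset[n]$, let
\[
\bar e_{it}(A)=\max_{\lambda}\ \min_{I:\,i\in I\subset A}\ \sum_{s=0}^t\lambda_se_{Is},
\]
where $\lambda$ ranges over probability vectors. Algorithm~\ref{alg:stepdown} uses this statistic in a sequential rejection scheme of the kind studied by \citet{goeman2010}.

\begin{algorithm}[ht]
\textit{Input:} A graph, the history up to time $t$, and $\alpha$\;
\textit{Initialize:} $A=[n]$\;
\textit{Iterate:} While some $i\in A$ has $\bar e_{it}(A)\ge1/\alpha$, remove it from $A$\;
\textit{Output:} $\bar\cR_t(\alpha)=[n]\setminus A$.
\caption{Time-averaged step-down}\label{alg:stepdown}
\end{algorithm}

\begin{Th}\label{th:stepdown}
For every graph, $\cR^p(\alpha)\cup\cR^e(\alpha)\subset\bar\cR(\alpha)\subset\cR^*(\alpha)$. In particular, $\bar\cR(\alpha)$ is valid at level $\alpha$. The set $\bar\cR_t(\alpha)$ can be computed by solving at most $n^2$ linear programs, each with $O(n)$ variables and $O(n+t)$ constraints.
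\end{Th}

On the history constructed for Proposition~\ref{prop:basic}, the average of the two looks equals $1/\alpha$ in every coordinate, so $\bar\cR(\alpha)$ also rejects every hypothesis there.

\section{E-Holm with memory}\label{sec:hard}

At a single time point, the e-Holm rejection set can be found in linear time \citep{hartog2025}. With memory, even a rough approximation is hard.

\begin{Th}\label{th:hard}
Fix a rational $\alpha\in(0,1)$ and an integer $C\ge1$. Given $n$, a history up to time $T$ and an index $i$, it is NP-hard to distinguish $i\notin\cR^*_T(\alpha)$ from $i\in\cR^*_T(\alpha/C)$ for the Holm graph.
\end{Th}

The closest result we know is that of \citet{kasperski2013}: choosing a \emph{prescribed number} of items to minimize the largest of several costs is hard to approximate within any constant. Here $|I|$ is free and the cost is divided by $|I|$, so a large set with a large cost may still be a witness. Our reduction handles this by combining instances at many scales.

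Theorem~\ref{th:optimal} turns this statement about one procedure into a statement about all of them.

\begin{Cor}\label{cor:hard}
Assume $\mathrm P\ne\mathrm{NP}$ and fix a rational $\alpha\in(0,1)$. Let a polynomial-time algorithm define, for each $n$, a procedure that is valid at level $\alpha$ and contains $\cR^p(\alpha)$ or $\cR^e(\alpha)$ for the Holm graph. Then for every $C\ge1$ there are infinitely many $n$ for which this procedure does not contain $\cR^*(\alpha/C)$. For those $n$ it is inadmissible.
\end{Cor}

\section{An approximation scheme for general graphs}\label{sec:scheme}

\subsection{The main theorem}

Let $\rho$ be the smallest number in $[1,n]$ such that $q_{jk}\le\rho a_k$ for all $j,k\in[n]$, and put $\rho=n$ if there is none. The Holm and weighted Holm graphs have $\rho=1$.

\begin{Th}\label{th:main}
For every graph and all $\alpha,\varepsilon\in(0,1)$, Algorithm~\ref{alg:main} defines a procedure $\cR^{\varepsilon}$ with the following properties.
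\begin{enumerate}
\item[(a)] It is valid at level $\alpha$, under arbitrary dependence in a common filtration.
\item[(b)] On every history it contains $\cR^*((1-\varepsilon)\alpha)$.
\item[(c)] The set $\cR^\varepsilon_T$ is computed in time
\[
\big(n(T+1)\big)^{O(\varepsilon^{-13}\log^3(2\rho/\varepsilon))}
\]
times a polynomial in the bit length of the input.
\end{enumerate}
For fixed $\varepsilon$, the running time is polynomial when $\rho$ is bounded and quasi-polynomial for all graphs.
\end{Th}

The procedure searches for a witness at level $(1-\varepsilon)\alpha$ and rejects when it finds none. Part (b) is then automatic. The work lies in showing that, with probability at least $1-\alpha$, the search succeeds for every true null at every time. Section~\ref{sec:blocks} reduces the $T+1$ constraints on a witness to a small number, and Section~\ref{sec:search} solves the problem with few constraints.

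\subsection{Cutting time into few intervals}\label{sec:blocks}

Replacing each process by its maximum over all time can turn a witness into a non-witness. For true nulls, it is nearly harmless to take maxima within a few suitably chosen intervals. Put
\begin{equation}\label{eq:params}
\gamma=\frac{\varepsilon}{40},\qquad
m=\min\Big\{r\in\mathbb N:\gamma(1+\gamma)^r\ge\frac{\rho}{\gamma^2}\Big\},\qquad
S_\varepsilon=1+\Big\lceil\frac{4m}{\gamma^2}\Big\rceil.
\end{equation}
Then $S_\varepsilon=O(\varepsilon^{-3}\log(2\rho/\varepsilon))$, which does not depend on the number of looks.

\begin{Th}\label{th:blocks}
Let $\beta=(1-\varepsilon)\alpha$. For every graph and every model in Section~\ref{sec:model}, the following holds with probability at least $1-\alpha$. For all $T\ge0$ and all $i\in\cH_0$, there are a set $I$ with $i\in I\subset\cH_0$ and a partition of $\{0,\dots,T\}$ into at most $S_\varepsilon$ intervals such that
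\[
\beta\sum_{j\in I}w_j(I)\max_{t\in\cT}e_{jt}\le1-\frac\varepsilon4
\qquad\text{for every interval $\cT$ of the partition.}
\]
\end{Th}

The proof starts a new interval whenever the Snell envelopes of the null processes have accumulated a fixed weighted number of upcrossings. The analyst knows neither these envelopes nor $\cH_0$, but can try every partition.

\subsection{Finding a witness under few constraints}\label{sec:search}

Given an index $i$ and a nonnegative $n\times S$ matrix $x$, write
\[
\Phi(I)=\max_{s\in[S]}\sum_jw_j(I)x_{js},\qquad \Phi^*=\min_{I\ni i}\Phi(I).
\]
This is a stopping problem with $S$ objectives in which the stopping rule must be deterministic and stationary. Such requirements make constrained Markov decision problems NP-hard in general \citep{feinberg2000}. The linear relaxation can also be far too optimistic. On a chain of $S$ vertices ending at $i$, with all initial mass on the first vertex and $x_{js}=\mathbf 1\{j=s\}$, it has value $1/S$ while $\Phi^*=1$.

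\begin{Th}\label{th:search}
For every graph, every $i$ and $x$, and every $\theta\in(0,1]$, Algorithm~\ref{alg:search} returns a set $I\ni i$ in time $n^{O(S^3/\theta^4)}$ times a polynomial in the input length. If $\Phi^*\le1$, then $\Phi(I)\le\Phi^*+\theta$.
\end{Th}

The algorithm works on the reduced graph of Section~\ref{sec:revisit}, with $x_{\partial s}=0$. It uses the parameters and regularized costs
\[
\kappa=\frac{\theta}{4S},\qquad\eta=\frac{\theta\kappa}{8},\qquad\delta=\frac{\eta}{2S},\qquad
\tilde x_{js}=x_{js}+\kappa\Big(1+\max_rx_{jr}\Big)\quad(j\in\cV).
\]
For a restriction $(B,F)$, the minimax theorem gives
\begin{equation}\label{eq:value}
v(B,F):=\min_{(y,z)\in\cP(B,F)}\max_s\sum_jy_j\tilde x_{js}
=\max_\lambda\min_{(y,z)\in\cP(B,F)}\sum_{j,s}y_j\lambda_s\tilde x_{js}.
\end{equation}
Take a maximizing probability vector $\lambda$, put $c_j=\sum_s\lambda_s\tilde x_{js}$, and let $h$ solve \eqref{eq:bellman}. By Lemma~\ref{lem:lp}, $h\ge\kappa$ and $\ip ah=v(B,F)$. The \emph{tilted walk} of $(B,F)$ is the following version of Doob's $h$-transform:
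\begin{equation}\label{eq:tilt}
\hat a_j=\frac{a_jh_j}{\ip ah},\qquad \hat q_{jk}=\frac{q_{jk}h_k}{(Qh)_j}.
\end{equation}
We denote its weights by $\hat w$.

\begin{algorithm}[ht]
\textit{Input:} A graph, $i$, $x$ and $\theta$\;
\textit{Initialize:} Process the restriction $(\{i,\partial\},\emptyset)$ at depth $0$\;
\textit{To process $(B,F)$ at depth $d$:}\\
\quad 1. Find a vertex $(y,z)$ of the set of minimizers defining $v(B,F)$\;
\quad 2. Put $B_+=B\cup\{j:y_j>0,z_j=0\}$ and $G=\{j:y_j>0,z_j>0\}$, and record every set $I$ with $B_+\subset I\subset B_+\cup G$\;
\quad 3. If $d\le2/\eta$, form the tilted walk of $(B,F)$. For every $K\subset\cV\setminus(B\cup F)$ with $|K|\le24/\delta$, process at depth $d+1$ the restriction
\[
B'=B\cup K,\qquad F'=F\cup\{j\notin B':\hat w_j(B'\cup\{j\})>\delta\}.
\]
\textit{Output:} A recorded set with the smallest $\Phi$, with $\partial$ removed.
\caption{Witness search}\label{alg:search}
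\end{algorithm}

The idea is as follows. A vertex solution randomizes at no more than $S$ vertices of the graph, and it can be rounded if little cost passes through them. Step~3 guesses a small part $K$ of an optimal set, chosen so that the tilted walk rarely reaches any other given member before $K$. Vertices that it often reaches before $K$ can then be excluded. After this step there are two possibilities. Either the value \eqref{eq:value} has risen by more than $\eta$, which can happen at most $2/\eta$ times, or the tilted walk still describes where the cost goes and rounding succeeds.

The existence of $K$ comes from social choice theory. The next lemma is due to \citet{jiang2020}, with a better constant. We include a version of their proof for completeness.

\begin{Lemma}\label{lem:committee}
For any random strict ranking of a finite set and any $\delta\in(0,1)$, there is a deterministic subset $K$ with $|K|\le24/\delta$ such that each element is ranked above all members of $K$ with probability at most $\delta$.
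\end{Lemma}

\subsection{The procedure}

Algorithm~\ref{alg:main} combines the two ingredients. Throughout, ties are broken by a fixed rule.

\begin{algorithm}[ht]
\textit{Input:} A graph, the history up to time $T$, $\alpha$ and $\varepsilon$\;
\textit{Iterate:} For each $i\in[n]$ and each partition of $\{0,\dots,T\}$ into intervals $\cT_1,\dots,\cT_S$ with $S\le S_\varepsilon$:\\
\quad Run Algorithm~\ref{alg:search} with $x_{js}=(1-\varepsilon)\alpha\max_{t\in\cT_s}e_{jt}$ and $\theta=\varepsilon/8$\;
\quad Mark $i$ if the output satisfies $\Phi(I)<1$\;
\textit{Output:} The set $\cR^\varepsilon_T$ of unmarked indices.
\caption{Approximate closed testing with memory}\label{alg:main}
\end{algorithm}

Since \eqref{eq:valid} covers all times at once, rejections may be made permanent.

\begin{Remark}
With a bounded number of looks, we can also keep exact domination. Run Algorithm~\ref{alg:search} with $\theta=\varepsilon$ on the columns $(\alpha e_{jt})_j$, $t=0,\dots,T$. Add $i$ to $\bar\cR_T(\alpha)$ if the output has $\Phi(I)>1+\varepsilon$. An index outside $\cR^*_T(\alpha)$ has $\Phi^*<1$ and is not added. An index in $\cR_T^*((1-\varepsilon)\alpha)$ has $\Phi^*\ge1/(1-\varepsilon)>1+\varepsilon$ and is added. The result is therefore valid at level $\alpha$ and contains $\cR^p(\alpha)$, $\cR^e(\alpha)$ and $\cR^*((1-\varepsilon)\alpha)$. For fixed $T$ and $\varepsilon$ it takes polynomial time on every graph.
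\end{Remark}

\section{Conclusion and discussion}

On an exhaustive graph, the p-graphical and e-graphical procedures have a common best improvement, the closed test with memory. Unless $\mathrm P=\mathrm{NP}$, an efficient procedure that keeps all the level-$\alpha$ rejections of Holm's procedure cannot come within any constant factor of this optimum. If it need only keep the rejections made at level $(1-\varepsilon)\alpha$, it can contain the optimum at that level. The rejections that Holm's procedure makes with the last small fraction of its level thus carry a large computational price.

\subsection{Running time}

The exponent in Theorem~\ref{th:main} is large and we have not optimized it. Algorithm~\ref{alg:main} shows what is possible in principle and is not meant for routine use. In applications we suggest evaluating \eqref{eq:star} directly when $n$ is small, which needs one bit of memory per intersection, and using Algorithm~\ref{alg:stepdown} otherwise. We have not obtained polynomial time for all graphs. The obstacle is the factor $\log\rho$ in the number of intervals in Theorem~\ref{th:blocks}.

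\subsection{Scope of the optimality theorem}

Theorem~\ref{th:optimal} concerns nonrandomized procedures that see the data only through the given e-processes and are valid under every dependence structure. Knowledge of the joint distribution can permit more rejections. Our comparisons are pathwise, so they hold under every alternative, but we have not measured the average gain in particular models.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proofs of results in Section \ref{sec:theory}}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:basic}}]
A false rejection by $\cR^*(\alpha)$ requires $e_{\cH_0,t}\ge1/\alpha$ for some $t$. This process is bounded by the corresponding weighted sum of Snell envelopes, so Ville's inequality gives validity. The inclusions follow from $\max_s\min_I\le\min_I\max_s$ and
\[
\max_{j\in I}w_j(I)e_{js}\le e_{Is}\le n\max_{j\in I}w_j(I)e_{js}.
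\]

For the last claim, split $[n]$ into two halves. At time $1$, give the first half the value $2/\alpha$ and the second half the value $0$. At time $2$, exchange these values. Every set has at least half of its members in one of the halves, so there is no witness at level $\alpha$. At either time, $i$ together with all zero coordinates forms a set with average at most $4/((n+2)\alpha)<1/\alpha'$. Hence $\cR^e(\alpha')$ rejects nothing. Taking $I=[n]$ shows that $\cR^p(\alpha')$ rejects nothing, since $2/(n\alpha)\le4/((n+2)\alpha)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:optimal}}]
Suppose that $i\in\cR_T$ on a history $(x_0,\dots,x_T)$ on which $i$ has a witness $I$. Write $w=w(I)$. We construct a model with $\cH_0=I$ that violates \eqref{eq:valid}.

\emph{A lottery.} Let $z\in[0,\infty)^I$ satisfy $\ip wz<1/\alpha$. Declare at most one winner, choosing $j\in I$ with probability $\alpha w_jz_j$. Give the winner $j$ the value $1/(\alpha w_j)$. Give every other coordinate of positive weight the value $0$, and every coordinate $k$ of weight zero the value $z_k$. The resulting random vector has mean $z$.

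\emph{The model.} Let $y_0$ be the all-ones vector on $I$. For $1\le t\le T$, choose a strictly positive vector $y_t$ with $y_t\ge x_t$ on $I$ and $\ip w{y_t}<1/\alpha$. Choose $p\in(0,1)$ so small that the vectors
\[
z_t=\frac{y_t-py_{t+1}}{1-p}\qquad(0\le t<T)
\]
are nonnegative and satisfy $\ip w{z_t}<1/\alpha$.

Define a process $N$ on the coordinates $I$, starting at $y_0$. If no lottery has been held by time $t<T$, then with probability $p$ it moves to $y_{t+1}$, and otherwise it moves to the outcome of the lottery with mean $z_t$. If none has been held by time $T$, it moves to the outcome of the lottery with mean $y_T$. After the lottery it stays constant. This is a nonnegative martingale in the filtration that records these choices.

For $j\in I$, let $e_{jt}=x_{jt}$ before the lottery and $e_{jt}=N_{jt}$ from the lottery on. Since $e_{jt}\le N_{jt}$, these are e-processes. If the history is positive, we may take $y_t=x_t$, and then they are martingales. For $k\notin I$, let $e_{kt}=x_{kt}$ for $t\le T$ and $e_{kt}=1/(\alpha w_{\min})$ afterwards, where $w_{\min}$ is the smallest positive weight $w_l(J)$ over all $l$ and $J$.

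\emph{The winner is rejected.} Suppose that $j$ wins, and take any $J\ni j$. If some $k\in J\setminus I$ has $w_k(J)>0$, then $w_k(J)e_{k,T+1}\ge1/\alpha$. Otherwise the walk almost surely does not enter $J$ through $J\setminus I$. Then $w_j(J)=w_j(J\cap I)\ge w_j$ by \eqref{eq:mono}, and so $w_j(J)e_{j,T+1}\ge1/\alpha$. Thus both $\cR^p(\alpha)$ and $\cR^e(\alpha)$ reject $H_j$ at time $T+1$, and hence so does $\cR$.

\emph{The error probability.} The variable $\ip w{N_{T+1}}$ equals $1/\alpha$ if there is a winner and $0$ otherwise. Its mean is $\sum_jw_j=1$ by exhaustiveness, so there is a winner with probability $\alpha$. With probability $p^T(1-\alpha\ip w{y_T})>0$, the lottery is held at time $T+1$ and has no winner. On this disjoint event the observed history is $(x_0,\dots,x_T)$, so $\cR$ rejects the true null $H_i$. The error probability therefore exceeds $\alpha$, a contradiction.

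This proves $\cR\subset\cR^*(\alpha)$. The statements on admissibility follow because $\cR^*(\alpha)$ is valid and contains both standard procedures.
\end{proof}

\subsection{Proofs of results in Section \ref{sec:lp}}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:lp}}]
The walk hits $B$ almost surely, so the submatrix $Q_0$ of $Q$ on $\cV\setminus B$ has spectral radius below one. On $\cV\setminus B$, \eqref{eq:balance} gives $z\le a+zQ_0$. Hence $z$ and $y$ are bounded. For compatible $I$, take $y=w(I)$ and let $z_j$ be the expected number of visits to $j$ before hitting $I$. This solves \eqref{eq:balance}.

Let $\Psi(h)$ denote the right-hand side of \eqref{eq:bellman}. For vectors equal to $c$ on $B$, we have $|\Psi(h)-\Psi(h')|\le Q_0|h-h'|$ on $\cV\setminus B$. So a power of $\Psi$ is a contraction, and the iterates converge to a unique fixed point $h$. Since $\Psi$ is monotone, $h$ is the largest vector with $h\le c$ off $F$ and $h\le Qh$ off $B$. It can therefore be found by linear programming, and it dominates the constant vector $\min_jc_j$.

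Multiplying \eqref{eq:balance} by $h_j$ and summing gives
\[
\ip yc-\ip ah=\sum_jy_j(c_j-h_j)+\sum_jz_j\big((Qh)_j-h_j\big)\ge0.
\]
Equality holds at the point associated with the compatible set $\{j\notin F:h_j=c_j\}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:stepdown}}]
Suppose that $e_{Is}<1/\alpha$ for all $s\le t$. As long as $I\subset A$, each $i\in I$ has $\bar e_{it}(A)\le\max_{s\le t}e_{Is}<1/\alpha$. So no member of $I$ is ever removed, and $\bar\cR(\alpha)\subset\cR^*(\alpha)$.

Now let $A$ be the final set. For $i\in A$ and $s\le t$, take $\lambda$ to be the point mass at $s$. With \eqref{eq:mono}, this gives
\[
w_i(A)e_{is}\le\min_{I:\,i\in I\subset A}e_{Is}\le\bar e_{it}(A)<1/\alpha.
\]
The bound on the second term shows that $i\notin\cR^e_t(\alpha)$. The bound on the first holds for all $i\in A$ and $s\le t$, so taking $I=A$ shows that no member of $A$ lies in $\cR^p_t(\alpha)$.

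Finally, put $B=\{i,\partial\}$ and $F=\cV\setminus(A\cup\{\partial\})$, with $e_{\partial s}=0$. Lemma~\ref{lem:lp} and the minimax theorem give
\[
\bar e_{it}(A)=\min_{(y,z)\in\cP(B,F)}\ \max_{s\le t}\sum_jy_je_{js},
\]
which is a linear program of the stated size. There are at most $n$ rounds with $A\ne\emptyset$, and each solves at most $n$ such programs.
\end{proof}

\subsection{Proofs of results in Section \ref{sec:hard}}

We use the hardness of label cover \citep{arora1998,raz1998}, in the regular form given by \citet{feige1998}. An instance is a bipartite graph with sides $U$ and $U'$, in which all vertices of $U$ have the same positive degree, together with a map $\pi_{uv}:[D]\to[D]$ for each edge $uv$. A labeling $f:U\cup U'\to[D]$ satisfies the edge if $\pi_{uv}(f(u))=f(v)$. For every $\sigma>0$ there are a constant $D$ and a polynomial-time reduction from 3SAT with the following properties. If the formula is satisfiable, some labeling satisfies all edges. If it is not, no labeling satisfies more than a fraction $\sigma$ of them.

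\begin{proof}[\textbf{Proof of Theorem \ref{th:hard}}]
\emph{One scale.} Given such an instance and an integer $R\ge1$, call the elements of $U\times[D]$ items. Form two kinds of groups of items:
\begin{itemize}
\item $\{u\}\times[D]$, for each $u\in U$;
\item for each $v\in U'$, every set of $R+1$ items $(u,d)$, with $u$ adjacent to $v$, whose values $\pi_{uv}(d)$ are pairwise distinct.
\end{itemize}
For constant $R$ and $D$ there are polynomially many groups. The \emph{load} of a set $X$ of items is the largest size of its intersection with a group. If $X$ has load at most $b$, the groups of the first kind give
\begin{equation}\label{eq:load1}
|X|\le\min(b,D)\,|U|.
\end{equation}
If $f$ satisfies all edges, then $\{(u,f(u)):u\in U\}$ has size $|U|$ and load $1$. If the formula is unsatisfiable and $X$ has load at most $R$, we claim that
\begin{equation}\label{eq:load2}
|X|\le\sigma R^2|U|.
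\end{equation}
Indeed, at least $|X|/R$ vertices $u$ occur in $X$. Give each of them a label with which it occurs. At any $v$, these labels project to at most $R$ values, since otherwise $X$ would contain a group of the second kind. Give $v$ the most frequent value. By regularity, the labeling satisfies at least a fraction $|X|/(R^2|U|)$ of the edges, which proves \eqref{eq:load2}.

\emph{Many scales.} Put $L=3C$ and $R_1=1$. For $\ell=1,\dots,L$, let $\sigma_\ell=1/(LR_\ell^2)$, let $D_\ell$ be the corresponding alphabet size, and let $R_{\ell+1}=L\max(R_\ell,D_\ell)$. These constants depend only on $C$. From one formula, build the $L$ systems with parameters $(R_\ell,\sigma_\ell)$ on disjoint sets of items. By first replacing each label cover instance with disjoint copies of itself, we may assume that all have $|U|=k$. The product of the original sizes is a polynomially bounded choice of $k$.

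Add one more item $i$ and the group $\{i\}$. The items are our hypotheses. List all groups as $g_1,\dots,g_T$ and set
\[
e_{jt}=\frac{3kC}{\alpha}\mathbf 1\{j\in g_t\}\qquad(1\le t\le T).
\]
A set $I\ni i$ has some load $b\ge1$, and under Holm weights
\[
\max_{1\le t\le T}e_{It}=\frac{3kC}{\alpha}\cdot\frac b{|I|}.
\]

If the formula is satisfiable, some $I\ni i$ has size $Lk+1$ and load $1$. The last display is then below $1/\alpha$, as is $e_{I0}=1$. Hence $i\notin\cR^*_T(\alpha)$.

Suppose that the formula is unsatisfiable, and take any $I\ni i$, with load $b$. A scale with $b\le R_\ell$ contributes at most $k/L$ items to $I$, by \eqref{eq:load2}. A scale with $b>R_{\ell+1}$ contributes at most $D_\ell k\le bk/L$, by \eqref{eq:load1}. At most one scale has $R_\ell<b\le R_{\ell+1}$, and it contributes at most $bk$. Thus $|I|\le1+2bk\le3bk$, and so $\max_te_{It}\ge C/\alpha$. Hence $i\in\cR^*_T(\alpha/C)$.
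\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:hard}}]
We may take $C$ to be an integer. By Theorem~\ref{th:optimal}, the procedure is contained in $\cR^*(\alpha)$. If it contained $\cR^*(\alpha/C)$ for all large $n$, it would solve the problem in Theorem~\ref{th:hard} for those $n$. The remaining $n$ could be handled by enumerating subsets, giving $\mathrm P=\mathrm{NP}$. Whenever the procedure does not contain $\cR^*(\alpha/C)$, it is strictly contained in $\cR^*(\alpha)$ and so is inadmissible.
\end{proof}

\subsection{Proofs of results in Section \ref{sec:scheme}}

\begin{proof}[\textbf{Proof of Theorem \ref{th:blocks}}]
Assume $\cH_0\ne\emptyset$ and write $w=w(\cH_0)$. For $j\in\cH_0$, let $X_j$ be $\beta$ times the Snell envelope of $e_j$. It is a nonnegative supermartingale with $X_{j0}=\beta$ and $X_{jt}\ge\beta e_{jt}$. Put $\ell_r=\gamma(1+\gamma)^r$, so that $\ell_m\ge\rho/\gamma^2\ge1$ by \eqref{eq:params}.

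\emph{Step 1: a maximum is controlled by upcrossings.} For a nonnegative path $Y$ and a time interval $\cT$, let $U_r(Y;\cT)$ be the number of upcrossings of $[\ell_r,\ell_{r+1}]$ within $\cT$. This is the largest $k$ for which there are times $s_1<t_1<\dots<s_k<t_k$ in $\cT$ with $Y_{s_u}\le\ell_r$ and $Y_{t_u}\ge\ell_{r+1}$ for all $u$. Define
\[
\Gamma(Y;\cT)=\sum_{r=0}^{m-1}(\ell_{r+2}-\ell_{r+1})\,U_r(Y;\cT).
\]
If a finite interval $\cT$ starts at $s$ and $Y\le\ell_m$ on $\cT$, then
\begin{equation}\label{eq:pathwise}
\max_{t\in\cT}Y_t\le(1+\gamma)^2Y_s+\ell_1+\Gamma(Y;\cT).
\end{equation}
To see this, let $r\ge0$ be the least index with $Y_s\le\ell_r$. Then $\ell_{r+1}\le(1+\gamma)^2Y_s+\ell_1$, so we are done if the maximum is at most $\ell_{r+1}$. Otherwise the maximum lies in $(\ell_{u+1},\ell_{u+2}]$ for some $u$ with $r\le u\le m-1$. In that case $U_r,\dots,U_u$ are all at least one, and so $\Gamma(Y;\cT)\ge\ell_{u+2}-\ell_{r+1}$. This proves \eqref{eq:pathwise}.

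Now let $Y$ be a nonnegative supermartingale with deterministic $Y_0$. Applying Ville's inequality at time $0$ and at the start of each later upcrossing gives, as in \citet{dubins1962},
\[
\BP\big(U_r(Y;[0,\infty))\ge k\big)\le\frac{Y_0}{\ell_{r+1}}\Big(\frac{\ell_r}{\ell_{r+1}}\Big)^{k-1}\qquad(k\ge1).
\]
Summing over $k$ gives $\BE[U_r]\le Y_0/(\ell_{r+1}-\ell_r)$. Therefore
\begin{equation}\label{eq:meanGamma}
\BE\big[\Gamma(Y;[0,\infty))\big]\le(1+\gamma)mY_0.
\end{equation}

\emph{Step 2: the good event.} Define
\[
W(\cT)=\sum_{j\in\cH_0}\big\{w_j\Gamma(X_j;\cT)+\Gamma(w_jX_j;\cT)\big\},\qquad
D=\Big\{j\in\cH_0:\sup_tX_{jt}>\ell_m\Big\},
\]
and let $w_D=\sum_{j\in D}w_j$. Consider three events.
\begin{enumerate}
\item[(E1)] $\sum_jw_jX_{jt}\le1-\varepsilon/2$ for all $t$. By Ville's inequality, this fails with probability at most $\beta/(1-\varepsilon/2)$.
\item[(E2)] $W([0,\infty))\le4m/\gamma$. By \eqref{eq:meanGamma}, the left side has mean at most $4m\beta$, so this fails with probability at most $\gamma\beta$.
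\item[(E3)] $D=\emptyset$ in the case $\rho=n$, and $\rho w_D\le\gamma$ in the case $\rho<n$. Each $j$ belongs to $D$ with probability at most $\beta\gamma^2/\rho$. By a union bound in the first case and Markov's inequality in the second, this fails with probability at most $\gamma\beta$.
\end{enumerate}
Since $\beta/(1-\varepsilon/2)\le(1-\varepsilon/2)\alpha$ and $2\gamma\beta\le\varepsilon\alpha/2$, all three hold with probability at least $1-\alpha$. Assume from now on that they do, and fix $T$ and $i\in\cH_0$.

\emph{Step 3: the partition.} Starting from time $0$, repeatedly take the longest interval $\cT$ within $\{0,\dots,T\}$ that has $W(\cT)\le\gamma$. This is possible because $W$ vanishes on singletons. Every interval $[s,t]$ except the last satisfies $W([s,t+1])>\gamma$. These extended intervals overlap only at endpoints, and no time can both end one upcrossing of $[\ell_r,\ell_{r+1}]$ and begin another. Their values of $W$ therefore add up to at most $W([0,\infty))$. By (E2), there are at most $1+4m/\gamma^2\le S_\varepsilon$ intervals.

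\emph{Step 4: the set.} Let $I=(\cH_0\setminus D)\cup\{i\}$. We claim that
\begin{equation}\label{eq:inflate}
w_j(I)\le w_j/(1-\gamma)\qquad(j\in I).
\end{equation}
If $\rho=n$, then $I=\cH_0$ and there is nothing to prove. If $\rho<n$, then $q_{lk}\le\rho a_k$ for all $l,k\in[n]$. Hence, after leaving any vertex, the walk makes its next visit to $\cH_0$ at $k$ with probability at most $\rho w_k$. A walk that first enters $I$ at $j$ makes some number $r\ge0$ of earlier visits to $\cH_0$, all of them in $D$. By the strong Markov property, $w_j(I)\le\sum_{r\ge0}(\rho w_D)^rw_j$. Now (E3) gives \eqref{eq:inflate}.

Let $\cT$ be an interval of the partition. For $j\in I\setminus\{i\}$, apply \eqref{eq:pathwise} to $X_j$ and multiply by $w_j$. For $i$, apply it to $w_iX_i$, which is at most $1$ by (E1). Adding these inequalities and using (E1) again,
\[
\sum_{j\in I}w_j\max_{t\in\cT}X_{jt}
\le(1+\gamma)^2\Big(1-\frac\varepsilon2\Big)+2\ell_1+W(\cT)
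\le1-\frac\varepsilon2+7\gamma=1-13\gamma.
\]
By \eqref{eq:inflate}, the sum in the theorem is at most $(1-13\gamma)/(1-\gamma)\le1-10\gamma=1-\varepsilon/4$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:committee}}]
For a ranking $\sigma$, let $r_\sigma(K)$ be the best (smallest) rank in $K$, with $r_\sigma(\emptyset)=\infty$. Say that $j$ beats $K$ if $r_\sigma(\{j\})<r_\sigma(K)$.

Let $\mu$ be a measure on rankings with total mass $M$, and let $k\ge0$ be an integer. If $j$ and $k$ further elements are drawn independently from any one distribution, then by exchangeability $j$ beats the set of the others with probability at most $1/(k+1)$. By the minimax theorem, there is therefore a distribution $\Delta$ on sets of size at most $k$ such that
\[
\BE_{K'\sim\Delta}\big[\mu(j\text{ beats }K')\big]\le\frac M{k+1}\qquad\text{for every }j.
\]
Say that $K$ serves $\sigma$ if $\Delta\{K':r_\sigma(K')\ge r_\sigma(K)\}\ge1/2$. This holds whenever $r_\sigma(K)$ is at most a median of $r_\sigma(K')$. Hence a set drawn from $\Delta$ serves each $\sigma$ with probability at least $1/2$, and some $K$ of size at most $k$ serves rankings of mass at least $M/2$. If $K$ serves $\sigma$ and $j$ beats $K$, then $j$ beats $K'\sim\Delta$ with probability at least $1/2$. Thus
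\[
\mu(K\text{ serves }\sigma\text{ and }j\text{ beats }K)\le\frac{2M}{k+1}.
\]

Apply this in rounds $u=0,1,\dots$ to the rankings not yet served, whose mass is at most $2^{-u}$, with $k_u=\lfloor(8/\delta)(2/3)^u\rfloor$. The process ends once $k_u=0$, because the empty set then serves every ranking. The union of the chosen sets has size at most $\sum_uk_u\le24/\delta$. An element that beats the union beats each chosen set, which has probability at most
\[
\sum_{u\ge0}2\cdot2^{-u}\cdot\frac\delta8\Big(\frac32\Big)^u=\delta.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:search}}]
\emph{Step 1: running time.} We first show that $|G|\le S$, by the usual counting argument for constrained decision processes. Let $X=\{j:y_j+z_j>0\}$. The point $(y,z)$ has $|X|+|G|$ positive coordinates, and none of them has a nonzero coefficient in a balance equation with $j\notin X$. If $|G|>S$, some nonzero perturbation of these coordinates preserves the other $|X|$ balance equations and all $S$ costs. Small multiples of it, of either sign, keep the point optimal. This contradicts its being a vertex.

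Each restriction thus contributes at most $2^S$ sets. Its linear programs involve only the original data and the sets $B,F$. Taking $\lambda$ to be a basic dual solution, the quantities $\lambda$, $h$ and $\hat w$ are therefore computed in polynomial time. The recursion has depth $O(1/\eta)$ and branching $n^{O(1/\delta)}$. Since $1/(\eta\delta)=O(S^3/\theta^4)$, the running time is as stated.

\emph{Step 2: a good branch.} Assume $\Phi^*\le1$, and let $I^\circ\supset\{i,\partial\}$ be an optimal set in the reduced graph. We have $\sum_jw_j(I^\circ)\max_rx_{jr}\le S\Phi^*\le S$. By Lemma~\ref{lem:lp}, every restriction compatible with $I^\circ$ therefore satisfies
\begin{equation}\label{eq:vbound}
0\le v(B,F)\le\Phi^*+\kappa(1+S)\le\Phi^*+\theta/2\le2.
\end{equation}

Given such a restriction, rank $I^\circ\setminus B$ by the times of the first visits of its tilted walk, placing unvisited vertices last in a fixed order. Let $K$ be the set given by Lemma~\ref{lem:committee}. For $j\in I^\circ\setminus(B\cup K)$, a walk that first enters $B\cup K\cup\{j\}$ at $j$ ranks $j$ above all of $K$. So $\hat w_j(B\cup K\cup\{j\})\le\delta$, and the restriction $(B',F')$ produced by this $K$ is again compatible with $I^\circ$.

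Hence the recursion has a branch of $\lfloor2/\eta\rfloor+1$ steps on which all restrictions are compatible with $I^\circ$. By \eqref{eq:vbound}, the value cannot rise by more than $\eta$ at every step. Fix a step from $(B,F)$ to $(B',F')$ on this branch such that
\[
v'\le v+\eta,\qquad\text{where }v=v(B,F)\text{ and }v'=v(B',F').
\]
For the rest of the proof, $c$, $h$ and the tilted walk belong to the parent $(B,F)$, while $(y,z)$, $B_+$ and $G$ belong to the child $(B',F')$.

\emph{Step 3: choice of a recorded set.} Put $F_+=\{j\notin B':y_j=0\}$. Then $B_+$, $G$ and $F_+$ partition $\cV$, with $B'\subset B_+$ and $F'\subset F_+$. Moreover $(y,z)\in\cP(B_+,F_+)$. By Lemma~\ref{lem:lp}, some $I$ with $B_+\subset I\subset B_+\cup G$ satisfies
\begin{equation}\label{eq:nearopt}
\ip{w(I)}c\le\ip yc\le v'\le v+\eta.
\end{equation}
The middle inequality holds because $c$ is a convex combination of the columns of $\tilde x$. This $I$ is recorded, and it is compatible with $(B,F)$.

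\emph{Step 4: the tilted walk describes the cost.} Let $\Omega$ be the set of paths $\omega=(j_0,\dots,j_r)$ with $j_r\in I$ and $j_0,\dots,j_{r-1}\notin I$. Let $P(\omega)$ and $\hat P(\omega)$ be their probabilities under the original and the tilted walk. The two walks have the same edges, so both hit $I$ almost surely, and $P$ and $\hat P$ are probability measures on $\Omega$. Define $\mu(\omega)=P(\omega)c_{j_r}$. Multiplying the factors in \eqref{eq:tilt} gives
\[
v\hat P(\omega)=P(\omega)\,h_{j_r}\prod_{u<r}\frac{h_{j_u}}{(Qh)_{j_u}}\le\mu(\omega).
\]
The inequality holds because $h\le Qh$ off $B$ and $h\le c$ off $F$. So $\mu-v\hat P$ is a nonnegative measure, and by \eqref{eq:nearopt} its total mass $\ip{w(I)}c-v$ is at most $\eta$.

Let $\Omega_G\subset\Omega$ consist of the paths that visit $G$. A path in $\Omega$ that visits $j\in G$ does so before visiting $B'$, since $B'\subset I$ and $j\notin B'$. Since also $j\notin F'$, we have $\hat w_j(B'\cup\{j\})\le\delta$. Therefore
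\begin{equation}\label{eq:throughG}
\mu(\Omega_G)\le v\hat P(\Omega_G)+\eta\le v\sum_{j\in G}\hat w_j(B'\cup\{j\})+\eta\le2S\delta+\eta=2\eta.
\end{equation}

\emph{Step 5: the cost of $I$.} A path in $\Omega\setminus\Omega_G$ runs through $F_+$ and ends in $B_+$. By \eqref{eq:balance},
\[
z_k\ge a_k+\sum_{l\in F_+}z_lq_{lk}\quad(k\in F_+),\qquad
y_j\ge a_j+\sum_{l\in F_+}z_lq_{lj}\quad(j\in B_+).
\]
Substituting the first inequality repeatedly into the second shows that the paths in $\Omega\setminus\Omega_G$ ending at $j$ have total $P$-probability at most $y_j$.

For the remaining paths, note that $c_j\ge\kappa(1+\max_rx_{jr})$ and $\tilde x_{js}\le2(1+\max_rx_{jr})$, so $\tilde x_{js}\le2c_j/\kappa$. Using \eqref{eq:throughG} and then \eqref{eq:vbound}, we obtain for every $s$
\[
\sum_jw_j(I)x_{js}\le\sum_jy_j\tilde x_{js}+\frac2\kappa\,\mu(\Omega_G)
\le v'+\frac{4\eta}\kappa\le\Phi^*+\frac\theta2+\frac\theta2.
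\]
The output is at least as good as $I$, which completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:main}}]
On the event of Theorem~\ref{th:blocks}, for every $T$ and every $i\in\cH_0$, one of the partitions tried has $\Phi^*\le1-\varepsilon/4$. By Theorem~\ref{th:search}, the output for that partition has $\Phi(I)\le1-\varepsilon/8<1$, so $i$ is marked. Thus, with probability at least $1-\alpha$, no true null is ever rejected. This proves (a).

If $i$ is marked, then some $I\ni i$ satisfies $(1-\varepsilon)\alpha\,e_{It}\le\Phi(I)<1$ for all $t\le T$. This set is a witness, so $i\notin\cR^*_T((1-\varepsilon)\alpha)$. This proves (b).

Algorithm~\ref{alg:search} is called at most $n(T+1)^{S_\varepsilon}$ times. Each call takes time $n^{O(S_\varepsilon^3/\varepsilon^4)}$ times a polynomial in the input length. Substituting $S_\varepsilon=O(\varepsilon^{-3}\log(2\rho/\varepsilon))$ proves (c).
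\end{proof}

\end{document}
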